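# Minimax estimation of the local dependence measure in correlation screening under sparse but strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—When $p$ variables are screened for high correlations using $n$ samples, the mean number of discoveries is governed by a local dependence measure $J$. For fixed $n$ and a Lipschitz average pair density, Sricharan, Hero and Rajaratnam estimate $J$ with mean squared error (MSE) $O(p^{-4/n}+p^{-1}+\delta_p)$, where $\delta_p$ is a weak dependence coefficient. For $n\ge4$ and bounded marginal densities, we replace $p^{-4/n}$ by the optimal $p^{-8/(n+2)}$. We then allow each variable to depend strongly on $k-1$ unknown others, with a bounded average pair density whose Hölder constant may grow with $p$. We give a necessary and sufficient condition for uniformly consistent estimation of $J$. In the Lipschitz case we find the minimax MSE, up to constants, for general dependency graphs with $k\le p^{(n-2)/(2n-2)}$ and for block dependence with every $k$. We also prove a central limit theorem under an exact dependency graph of slowly growing degree. The upper bounds cover sparse Gaussian models in which $J$ stays away from one.

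**Keywords:** Dependence measure, correlation screening, dependency graph, minimax estimation, CLT.

## I. INTRODUCTION

In many data sets, gene expression arrays among them, a large number $p$ of variables is observed on a small number $n$ of samples. Dependent variables are then sought by thresholding the sample correlations. Hero and Rajaratnam [2] showed that the mean number of discoveries is asymptotically proportional to a functional $J$ of the average pair density of the standardized data vectors; see [3] for later screening theory. Calibrating the threshold therefore calls for an estimate of $J$. Sricharan, Hero and Rajaratnam [1] gave a kernel estimator. When the average pair density has bounded gradient, their general MSE bound is

$$O\big(p^{-4/n}+p^{-1}+\delta_p\big).\tag{1}$$

Here $\delta_p$ is the average sup-norm distance between the joint density of two pairs and the product of their densities.

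We know of no later improvement of (1), and it has two limitations when the marginal densities are bounded. First, its exponent is not optimal. Second, $J$ is then within $O(\delta_p+1/p)$ of $H=\int f^2$, where $f$ is the average marginal density. So (1) tends to zero only when dependence contributes nothing to $J$ in the limit. For Gaussian data this means $J\to1$.

Estimation of $H$ is well understood for independent data [4]–[6], and related functionals on the sphere are treated in [7]. The closest results under dependence are [8], [9], for stationary $m$-dependent sequences with fixed $m$. There the dependent pairs are a negligible nuisance, whereas here they are part of the target. Minimax estimation of average covariances on a known dependency graph is studied in [10].

In this paper each variable may depend strongly on $k-1$ others, the graph is unknown, and a residual dependence of size $\delta$ is allowed. Suppose that $n\ge4$, that the marginals are bounded, and that the average pair density has a fixed Lipschitz bound. Theorem 1 shows that the minimax MSE has the order of $\delta+k/p$ plus the following term.

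| Range of $k$ | Term | Proved for |
|---|---|---|
| $k=1$ | $p^{-8/(n+2)}$ | a class containing the setting of (1) |
| $2\le k\le p^{1/(2n-1)}$ | $p^{-4/n}$ | graphs and blocks |
| $p^{1/(2n-1)}\le k\le p^{(n-2)/(2n-2)}$ | $(k/p)^{(4n-2)/(n(n-1))}$ | graphs and blocks |
| $p^{(n-2)/(2n-2)}\le k\le p^{1/2}$ | $(k^2/p^3)^{1/(n-1)}$ | blocks |
| $p^{1/2}\le k\le p$ | $(k/p)^{4/(n-1)}$ | blocks |

The first row carries the exponent of Bickel and Ritov [4] over to $J$. The other rows are the main contribution. When $k\to\infty$ and $k=o(p)$, they are all of smaller order than $(k/p)^{4/n}$, the term obtained by replacing $p$ with $p/k$ in (1). The theorem also treats other smoothness levels and growing smoothness constants, for which $J-H$ can be of order one.

Section II fixes notation and Section III describes the model. Section IV gives the estimator, its risk, the lower bounds and a central limit theorem. Section V treats two examples, and Section VI concludes.

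## II. PRELIMINARIES

### A. Relevant definitions

Fix $n\ge4$, $s>0$ and $L>1$, and put $D=n-2$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n,s,L$. Let $\sigma$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^{D+1}$. Densities and integrals are taken with respect to $\sigma$ and its powers. Put $d(u,v)=\min(|u-v|,|u+v|)$.

Write $[w]_s\le\Lambda$ if, along every unit-speed great circle, the derivative of $w$ of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$. For $s=1$ this is a Lipschitz condition. If also $w$ is even and $|w|\le L$, then

$$|w(u)-w(v)|\le C\big(\Lambda^{1/s}d(u,v)\big)^{\min(s,1)}.\tag{2}$$

For $s>1$ this follows from the Landau–Kolmogorov inequality.

Fix a smooth nonincreasing function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $Z_\ell(u\cdot v)$ be the reproducing kernel of the spherical harmonics of degree $\ell$. For $j\ge0$ define

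$$K_j=\sum_{\ell\text{ even}}\chi(\ell/2^j)Z_\ell,\qquad M=2^{jD}.$$

We also write $K_j$ for the associated integral operator. Then $K_0=1$, the kernels $K_j-K_{j-1}$ are positive semidefinite, and $K_j$ reproduces even polynomials of degree at most $2^j$. The standard localization bound [11, Sec. 2.6] gives, for every $a>0$,

$$|K_j(u\cdot v)|\le C_aM\big(1+2^jd(u,v)\big)^{-a}.\tag{3}$$

In particular $|K_j|\le CM$ and $\int|K_j(u\cdot v)|\,d\sigma(v)\le C$. Since $Z_\ell(1)\asymp(1+\ell)^{D-1}$,

$$\nu_j:=\int K_j(u\cdot v)^2\,d\sigma(v)\asymp M.$$

For even $w$ we have

$$\|w-K_jw\|_\infty\le C[w]_s\,M^{-s/D}.\tag{4}$$

To see this, fix $u$ and average $w(u\cos\theta+z\sin\theta)$ over unit vectors $z\perp u$. The result is an even, $\pi$-periodic function of $\theta$. By Jackson's theorem it is within $C[w]_s2^{-js}$ of an even polynomial in $\cos\theta$ of degree at most $2^j$. The kernel reproduces this polynomial and has bounded $L^1$ norm, which gives (4).

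### B. Z-score representation

Centering and normalizing the columns of the $n\times p$ data matrix gives scores $U_1,\dots,U_p\in S$. The sample correlations are $r_{il}=U_i\cdot U_l$ [2]. We assume $p\ge4$.

We multiply the scores by independent random signs, which changes neither $|r_{il}|$ nor our estimator. All conditions below refer to this symmetrized law $P$.

Let $F_m$ be the law of $m$ scores whose indices are drawn uniformly without replacement. Write $f$ and $\bar f$ for the densities of $F_1$ and $F_2$, and define

$$J=\int\bar f(u,u)\,d\sigma(u),\qquad H=\int f^2\,d\sigma\ge1.$$

## III. CORRELATION SCREENING

A graph $G$ on $\{1,\dots,p\}$ is a *dependency graph* for a law if any two disjoint sets of scores with no edge between them are independent. For $1\le k\le p$, $\Lambda\ge1$ and $0\le\delta\le1$, let $\mathcal G$ be the class of laws $P$ satisfying two conditions.

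**(A1)** The density $\bar f$ is continuous, $\bar f\le L$, and $[\bar f(u,\cdot)]_s\le\Lambda$ for all $u$.

**(A2)** There is a law $Q$ on $S^p$, with marginal densities at most $L$ and a dependency graph $G$ of maximum degree at most $k-1$, such that $F_4-F_4^Q$ has a density bounded in absolute value by $\delta$.

Let $\mathcal B\subset\mathcal G$ be the subclass in which $G$ can be taken to be a disjoint union of cliques, called blocks. No bound is placed on the joint density of any particular set of neighbors. Integrating out a variable shows that $f\le L$ and $[f]_s\le\Lambda$, and that the bound in (A2) also holds for $F_1,F_2,F_3$.

We use the notation

$$\varepsilon=k/p,\qquad\lambda=\Lambda^{D/s},\qquad\alpha=\min(1,\lambda\varepsilon)^{s/(s+D)}\ge\varepsilon .$$

Let $P_0$ be the probability that $|U\cdot V|>\rho$ for independent uniform $U,V$. By (2), the mean number of pairs with $|r_{il}|>\rho$ is

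$$\binom p2P_0\Big\{J+O\big((\lambda P_0)^{\min(s,1)/D}\big)\Big\}.$$

Screening thresholds have $P_0\asymp p^{-2}$. Thus $J$ is the appropriate correction to this mean whenever $\lambda=o(p^2)$.

## IV. ESTIMATION OF $J$

### A. Estimate of $J$

Our estimator is

$$\hat J_j=\binom p2^{-1}\sum_{i<l}K_j(r_{il}).$$

Let $\mathcal R(\mathcal C)=\inf_{\tilde J}\sup_{P\in\mathcal C}E(\tilde J-J)^2$, where the infimum is over all functions of the scores. Define

$$R_0=\Big(\frac{\lambda}{p^2}\Big)^{\frac{4s}{4s+D}},\qquad R_1=\Big(\frac{\lambda}{p^2}\Big)^{\frac{2s}{2s+D}},\qquad R_2=(\alpha\lambda\varepsilon^2)^{\frac{2s}{2s+D}},$$

$$R_3=\Big(\frac{\lambda\varepsilon}{\sqrt p}\Big)^{\frac{2s}{s+D}},\qquad R_4=(\lambda\varepsilon^2)^{\frac{2s}{s+D}},$$

and

$$R=\begin{cases}\min\{1,\ \delta+p^{-1}+R_0\},&k=1,\\ \min\{1,\ \delta+\varepsilon+\lambda\varepsilon^2+R_1+\min(R_2,R_3)+R_4\},&k\ge2.\end{cases}$$

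**Theorem 1.** *The following hold uniformly in $p,k,\Lambda,\delta$.*

*(a) $\mathcal R(\mathcal G)\ge\mathcal R(\mathcal B)\ge cR$.*

*(b) If $k\le p^{D/(2s+2D)}$, then $\mathcal R(\mathcal G)\le CR$. For every $k\ge2$, this bound holds with $\min(R_2,R_3)$ replaced by $R_2$.*

*(c) If $s\ne D$, then $\mathcal R(\mathcal B)\le CR$ for every $k$.*

*The upper bounds are attained by $\hat J_j$, with $j$ depending only on $n,s,p,k,\Lambda$.*

Parts (a) and (b) give a consistency criterion for every $s$ and for either class: the minimax risk tends to zero **if and only if $\delta\to0$ and $\Lambda^{D/s}k^2=o(p^2)$**.

The theorem is proved in Sections IV-C to IV-F. Throughout, put

$$b=b(M)=\Lambda M^{-s/D}=(\lambda/M)^{s/D}.$$

Substituting $M=\lambda b^{-D/s}$ gives

$$\begin{aligned}b^4\ge R_0&\iff b^4\ge M/p^2,& b^2\ge R_1&\iff b^2\ge M/p^2,\\ b^2\ge R_2&\iff b^2\ge\alpha\varepsilon^2M,& b^2\ge R_3&\iff b^2\ge\varepsilon^2M^2/p,\\ b^2\ge R_4&\iff b\ge\varepsilon^2M.\end{aligned}\tag{5}$$

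The same equivalences hold with all inequalities reversed.

### B. Intuition

The estimator essentially counts pairs that fall in a common region of measure $1/M$. Its bias is of order $b$, and independent pairs contribute variance $M/p^2$.

A block that collapses into one such region adds about $\varepsilon^2M$ to the estimate. The variance due to collapses is therefore $\varepsilon^2M$ times their mean contribution. That mean is at most of order $\alpha$, the largest height a smooth function of mass $\varepsilon$ can have. Smoothness also limits it to $b$, plus whatever is cancelled by repulsion in blocks that do not collapse. Positive semidefiniteness limits this cancellation to $M/p$. These three limits produce $R_2$, $R_4$ and $R_3$ respectively.

### C. Bias

Put $g=\bar f-f\otimes f$. Let $g_G\ge0$ be the part of the density of $F_2^Q$ contributed by pairs adjacent in $G$.

**Lemma 1.** *For $P\in\mathcal G$,*

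$$\|g-g_G\|_\infty\le C(\varepsilon+\delta),\qquad\|g\|_\infty+\|g_G\|_\infty\le C(\alpha+\delta).\tag{6}$$

*Moreover $|E\hat J_j-J|\le Cb$. If $k=1$, then also $|E\hat J_j-J|\le C(b^2+p^{-1}+\delta)$.*

*Proof.* Under $Q$, a nonadjacent pair has the product of its marginals as its density. At most $pk$ of the $p^2$ ordered pairs of indices are equal or adjacent. The nonadjacent pairs therefore contribute $f^Q\otimes f^Q+O(\varepsilon)$ to the density of $F_2^Q$. With (A2), this proves the first bound in (6).

Next, $\int g_G(u,v)\,d\sigma(v)\le L\varepsilon$ and $[g(u,\cdot)]_s\le C\Lambda$. By (4), at every level $j$,

$$\|g\|_\infty\le Cb+\sup_u\|K_jg(u,\cdot)\|_\infty\le C(b+\varepsilon M+\delta).$$

If $\lambda\varepsilon\le1$, apply this at a level with $M\asymp\alpha/\varepsilon$, where $b\asymp\alpha$. Otherwise $\alpha=1$, and $\|g\|_\infty\le C$ suffices. This proves (6).

Since $E\hat J_j=\iint K_j\bar f$, the bias bound $Cb$ follows from (4).

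If $k=1$, then $g_G=0$, so the bias is $\langle f,K_jf\rangle-H+O(p^{-1}+\delta)$. The difference $H-\langle f,K_jf\rangle$ lies between zero and the squared norm of the components of $f$ of degree above $2^j$. For $j\ge1$ this squared norm is at most $\|f-K_{j-1}f\|_2^2\le Cb^2$. For $j=0$ the bound is trivial. ∎

The second-order bias for $k=1$ is the mechanism used in [4], [6].

### D. Variance

**Lemma 2.** *Suppose $\varepsilon^2M\le1$. For $P\in\mathcal G$,*

$$\operatorname{Var}\hat J_j\le C\big(\delta+\varepsilon+M/p^2+W\big),$$

*where $W=\alpha\varepsilon^2M$. If $k=1$, one may take $W=0$. For $P\in\mathcal B$, one may also take*

$$W=\frac{\varepsilon^2M^2}{p}+\begin{cases}\varepsilon^2Mb,&s<D,\\ \lambda\varepsilon^2,&s>D.\end{cases}$$

*Proof.* **Reduction to $Q$.** Expand $\hat J_j^2$ according to whether two pairs share zero, one or two indices. Its expectation is then a convex combination of

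$$\int K_j(u_1\cdot u_2)K_j(u_3\cdot u_4)\,dF_4,\qquad\int K_j(u_1\cdot u_2)K_j(u_1\cdot u_3)\,dF_3,\qquad\int K_j^2\,dF_2,$$

with weight $\binom p2^{-1}$ on the last term. By (3), (A2) and $M\le p^2$, replacing $P$ by $Q$ changes this expectation by $O(\delta)$. The mean is bounded and also changes by $O(\delta)$. We may therefore work under $Q$, whose average pair density is at most $L+1$.

**Covariances involving a nonadjacent pair.** For $e=\{i,l\}$ put $Y_e=K_j(r_{il})$, and let $T_G=\sum_{e\in G}Y_e$ be the sum over the edges of $G$. Call two pairs *linked* if they intersect or are joined by an edge of $G$. Unlinked pairs are independent, and each pair is linked to at most $2pk$ pairs. Also

$$\sum_eE|Y_e|\le Cp^2,\qquad E|Y_e|\le C\quad\text{for }e\notin G.$$

We claim that

$$\operatorname{Var}\sum_eY_e=\sum_{e\notin G}\operatorname{Var}Y_e+\operatorname{Var}T_G+O(p^3k+pk^3M).\tag{7}$$

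The omitted covariances come from distinct linked pairs $e,e'$ that are not both in $G$. Their products of means sum to $O(p^3k)$. To bound $E|Y_eY_{e'}|$, consider the subgraph induced on $e\cup e'$.

1. *Some index belonging to only one of the pairs is isolated.* Integrating out its score bounds the term by $C(E|Y_e|+E|Y_{e'}|)$. These terms sum to $O(p^3k)$.

2. *The subgraph is connected.* There are $O(pk^3)$ such terms. Each is $O(M)$, because one factor has bounded absolute mean and the other is at most $CM$ in absolute value.

3. *Neither holds.* Then $e=\{i,l\}$ and $e'=\{i',l'\}$, where $i,i'$ are equal or adjacent, $l,l'$ are adjacent, and no edge joins $\{i,i'\}$ to $\{l,l'\}$. Thus $(U_l,U_{l'})$ is independent of $(U_i,U_{i'})$. For fixed $(i,i')$, the densities of the admissible $(U_l,U_{l'})$ sum to at most $(L+1)p^2$. By the $L^1$ bound on $K_j$, the corresponding terms sum to $O(p^2)$. There are at most $pk$ choices of $(i,i')$.

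This proves (7). Its first sum is $O(p^2M)$. After division by $\binom p2^2$, everything except $\operatorname{Var}T_G$ is $O(M/p^2+\varepsilon)$.

**Adjacent pairs.** If $k=1$, then $T_G=0$. In general, an edge is linked to at most $2k^2$ edges, so by (6)

$$\operatorname{Var}T_G\le2k^2\sum_{e\in G}EY_e^2\le Ck^2p^2M(\alpha+\delta).\tag{8}$$

This gives $W=\alpha\varepsilon^2M$.

**Blocks.** For $1\le r\le j$ let $B_r=K_r-K_{r-1}$, $M_r=2^{rD}$ and $b_r=\min\{1,b(M_r)\}$. For a block $I$ put

$$T_{I,r}=\sum_{\{i,l\}\subset I}B_r(U_i\cdot U_l).$$

Then $|T_{I,r}|\le Ck^2M_r$. Since $B_r$ is positive semidefinite,

$$T_{I,r}\ge-|I|B_r(1)/2\ge-C|I|M_r.$$

By (4) and (6),

$$\sum_IET_{I,r}=\binom p2\iint B_r\,g_G\le Cp^2(b_r+\varepsilon+\delta).$$

The last two displays give $\sum_IE|T_{I,r}|\le Cp^2(b_r+\varepsilon+\delta+M_r/p)$. The blocks are independent, so

$$p^{-4}\operatorname{Var}\sum_IT_{I,r}\le C\varepsilon^2M_r\big(b_r+\varepsilon+\delta+M_r/p\big).$$

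Up to an additive constant, $T_G=\sum_r\sum_IT_{I,r}$, and we add the standard deviations over $r$. The geometric sum $\sum_{r\le j}\sqrt{M_rb_r}$ is $O(\sqrt{Mb})$ if $s<D$ and $O(\sqrt\lambda)$ if $s>D$. The other sums have the order of their last terms. Using $\varepsilon^2M\le1$ finishes the proof. ∎

### E. Optimization of MSE

We now prove parts (b) and (c). In each case we choose a real $M\ge1$ and round it down to a power of $2^D$. This increases $b$ by a factor of at most $2^s$. If the prescribed value of $b$ exceeds one, we use $\hat J_0=1$ instead, whose error is at most $L$.

*1) Case $k=1$:* Choose $b^4=R_0$. By (5), $M/p^2=b^4\le1$. Lemmas 1 and 2 give MSE at most $C(\delta+p^{-1}+R_0)$.

*2) General graphs:* Choose $b^2=R_1+R_2+R_4$. By (5), $\varepsilon^2M\le b\le1$, and both $M/p^2$ and $\alpha\varepsilon^2M$ are at most $b^2$. The MSE is at most $C(\delta+\varepsilon+b^2)$.

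If $k\le p^{D/(2s+2D)}$, then $\varepsilon^{s+D}\le p^{-(2s+D)/2}$, and hence

$$(\alpha\lambda\varepsilon^2)^{s+D}\le(\lambda\varepsilon)^{2s+D}\varepsilon^{s+D}\le(\lambda\varepsilon/\sqrt p)^{2s+D}.$$

This says that $R_2\le R_3$, which completes (b).

*3) Blocks:* We may assume $R_3<R_2$. Choose $b^2=R_1+R_3+R_4$. By (5), $\varepsilon^2M\le1$, and each of $M/p^2$, $\varepsilon^2M^2/p$ and $\varepsilon^2Mb$ is at most $b^2$. The block bound in Lemma 2 gives (c). ∎

### F. Lower bounds

We use a standard comparison. Suppose a class contains a law $P'$ and finitely many laws with average $\bar P$. Suppose the latter share a value of $J$ at distance $\Delta$ from $J(P')$. Then

$$\mathcal R\ge\frac{\Delta^2}{4A},\qquad A=\int\Big(\frac{d\bar P}{dP'}\Big)^2dP'.\tag{9}$$

Indeed, if an estimator has maximal risk $r$, the triangle and Cauchy–Schwarz inequalities under $\bar P$ give $\Delta\le\sqrt r+\sqrt{Ar}$.

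The classes increase with $\Lambda$, and $R=1$ when $\lambda\varepsilon^2=1$. We may therefore assume $\lambda\varepsilon^2\le1$ and bound each term of $R$ separately. Below, $c_0$ is a sufficiently small constant. All the laws constructed are invariant under sign changes.

For $y\in S$ and $h\le1/2$, let $\phi_{y,h}$ be the probability density proportional to

$$\chi(2|u-y|/h)+\chi(2|u+y|/h).$$

It vanishes for $d(u,y)\ge h$ and equals its maximum, of order $h^{-D}$, for $d(u,y)\le h/2$. Any signed sum of such bumps with disjoint supports has $[\cdot]_s\le Ch^{-D-s}$. Once $M\ge1$ is chosen, we set $h=M^{-1/D}/100$.

*1) The terms $\delta$ and $\varepsilon$:* Fix a nonzero smooth even function $\psi$ with mean zero.

Let $P_\pm$ be the i.i.d. laws with densities $1+c_0(1\pm\sqrt\delta)\psi$, and let $P'=(P_++P_-)/2$. Odd powers of $\sqrt\delta$ cancel in the mixture. So $P'$ satisfies (A2), with $Q$ the i.i.d. law with density $1+c_0\psi$. Taking $\bar P=P_+$ gives $A\le2$ and $\Delta\asymp\sqrt\delta$.

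Next, split the indices into $\lceil p/k\rceil$ blocks of size at most $k$. Independently, each block is an i.i.d. sample from $1+c_0\psi$ with probability $t$, and from the uniform law otherwise. If $w$ is the fraction of pairs within blocks, then

$$J=1+c_0^2\|\psi\|_2^2\{(1-w)t^2+wt\}.$$

Comparing $t=1/2$ with $t=1/2+\sqrt\varepsilon/4$ gives $A\le(1+\varepsilon/4)^{\lceil p/k\rceil}\le C$ and $\Delta\ge c\sqrt\varepsilon$.

*2) The term $R_0$:* This is the classical construction of [4], [5]. Choose $M$ with $b^4=R_0=M/p^2$. Take $2m\asymp M$ disjointly supported bumps $\phi_a$ of radius $h$, and put $\psi_a=(\phi_{2a-1}-\phi_{2a})/\|\phi_1\|_\infty$.

The i.i.d. laws with densities $1+c_0b\sum_a\pm\psi_a$ belong to $\mathcal B$. They share a value of $J$ with $J-1\asymp b^2$. Against $P'=\sigma^p$,

$$A\le\cosh^m\big(pc_0^2b^2\|\psi_1\|_2^2\big)\le\exp(Cp^2b^4/M)\le C.$$

This completes (a) for $k=1$. From now on $k\ge2$.

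*3) The term $R_1$:* Choose $M$ with $b^2=R_1=M/p^2$. Put

$$N=\lfloor p/2\rfloor,\qquad x=c_0M^{-1/2},\qquad\kappa(u,v)=\phi_{u,h}(v)-1.$$

For a permutation $\tau$ of $\{1,\dots,N\}$, let the pairs $(U_i,U_{N+\tau(i)})$ be independent with density $1+x\kappa$. Any remaining score is independent and uniform. Then

$$\bar f=1+\frac{2Nx}{p(p-1)}\,\kappa .$$

Since $xM/p=c_0b$, these laws belong to $\mathcal B$ and have $J-1\asymp b$.

We average over $\tau$ and compare with $\sigma^p$, using the cycle expansion familiar from the broken sample problem [12]. The symmetric operator $\kappa$ annihilates constants and has norm at most one. Hence

$$y_\ell:=x^{2\ell}\operatorname{tr}\kappa^{2\ell}\le CMx^{2\ell}\le2^{-\ell}.$$

The integral of the product of the likelihoods for $\tau$ and $\tau'$ has one factor $1+y_\ell$ for each cycle of $\tau^{-1}\tau'$ of length $\ell$. In a uniform permutation, the expected number of collections of cycles with exactly $n_\ell$ of each length $\ell$ is at most $\prod_\ell(\ell^{n_\ell}n_\ell!)^{-1}$. Expanding the product gives $A\le\exp(\sum_\ell y_\ell/\ell)\le2$. Thus $\mathcal R(\mathcal B)\ge cR_1$.

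*4) The remaining terms:* We show that every real $M$ with $b\le\alpha$ satisfies

$$\mathcal R(\mathcal B)\ge c\min\Big\{b^2,\ \varepsilon^2M\big(b+\min(\alpha,M/p)\big)\Big\}.\tag{10}$$

Since $\alpha^{1+D/s}\le\lambda\varepsilon$, such an $M$ is at least $\alpha/\varepsilon$.

**Two scales.** Let $h_0=(\varepsilon/\alpha)^{1/D}/2\ge50h$ and $\omega=\phi_{y,h_0}$ for a fixed $y$. Inside the set where $\omega$ is maximal, place $m\ge4$ disjointly supported bumps $\phi_1,\dots,\phi_m$ of radius $h$, with

$$m\asymp(h_0/h)^D\asymp\varepsilon M/\alpha .$$

Their average $\bar\phi$ is at most $C\omega$. We can therefore write $\omega=\vartheta\bar\phi+(1-\vartheta)\omega'$, where $\vartheta\in(0,1)$ is a constant and $\omega'$ is a density.

**Labels.** Give the $k$ members of a block labels $A_1,\dots,A_k\in\{1,\dots,m\}$ as follows. With probability $t$, they all receive the same uniform label. Otherwise the assignment is uniform among those whose label counts differ by at most one. Mixing these two schemes to obtain pairwise independence is a known device in hashing [13].

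Let $\varrho$ be the probability that $A_1=A_2$ under the balanced scheme. If $k\le m$, then $\varrho=0$. If $k>m$, the squared label counts sum to at most $k^2/m+m/4$, so

$$\varrho\le\frac{k^2/m+m/4-k}{k(k-1)}\le\frac1m-\frac1{2k}.$$

The labels are pairwise independent when $t$ equals $t_0=(1/m-\varrho)/(1-\varrho)$, and

$$\tfrac12\min(1/m,1/k)\le t_0\le\tfrac14.\tag{11}$$

Take $t=t_0+x$, where $0\le x\le x_*:=b/(4\varepsilon M)\le1/4$. Given the labels, draw the scores independently from the densities $\vartheta\phi_{A_i}+(1-\vartheta)\omega'$. Two scores in the block then have joint density

$$\omega\otimes\omega+\vartheta^2(1-\varrho)x\Psi,\qquad\Psi=\frac1m\sum_a\phi_a\otimes\phi_a-\frac1{m(m-1)}\sum_{a\ne a'}\phi_a\otimes\phi_{a'}.$$

**The full law.** Apply a uniform random rotation $O$ to the whole block. Then, with probability $1-c_0$, replace the block by independent uniform scores. Use $\lfloor p/k\rfloor$ independent blocks of this kind, and let the remaining scores be independent and uniform.

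All marginals are uniform. The fraction $\varepsilon'$ of pairs within these blocks lies in $[\varepsilon/4,\varepsilon]$. Writing $\langle\cdot\rangle$ for the average over rotations,

$$\bar f=1+c_0\varepsilon'\Big(\langle\omega\otimes\omega\rangle-1+\vartheta^2(1-\varrho)x\langle\Psi\rangle\Big).$$

For densities $\phi,\phi'$ we have $E\phi(Ou)=1$. Hence $\langle\phi\otimes\phi'\rangle$ is bounded by $\|\phi'\|_\infty$, and its seminorm in the second argument is at most $[\phi']_s$. It follows that

$$\bar f\le1+Cc_0(\alpha+b),\qquad[\bar f(u,\cdot)]_s\le Cc_0\big(\alpha(\alpha/\varepsilon)^{s/D}+bM^{s/D}\big)\le Cc_0\Lambda .$$

So these laws belong to $\mathcal B$. The diagonal value of $\langle\Psi\rangle$ is $\int\phi_1^2\asymp M$. Therefore $J$ is affine in $x$, with slope of order $\varepsilon M$.

**Comparison.** Let $P'$ correspond to $x_*$ and $\bar P$ to $x_*-z$, where

$$z=\min\Big\{x_*,\sqrt{\varepsilon(t_0+x_*)}\Big\}.$$

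The data depend on $x$ only through one Bernoulli$(t)$ variable per block. By data processing, and because $t_0+x_*\le1/2$,

$$A\le\Big(1+\frac{2z^2}{t_0+x_*}\Big)^{1/\varepsilon}\le e^2.$$

Also $\Delta^2\asymp\varepsilon^2M^2z^2$. We have $\varepsilon Mx_*=b/4$, and (11) gives $\varepsilon Mt_0\ge c\min(\alpha,M/p)$. Now (9) proves (10).

**Choice of $M$.** Since $\lambda\varepsilon^2\le\alpha^{(s+D)/s}$, both $R_2$ and $R_4$ are at most $\alpha^2$. We may thus apply (10) with $b^2=\min(R_2,R_3)$ and with $b^2=R_4$. By (5), its right side is at least $cb^2$ in both cases.

Finally, if $\lambda\varepsilon\le1$, then $\lambda\varepsilon^2\le\varepsilon$. Otherwise $\alpha=1$, and (10) with $M=\lambda$ gives the lower bound $c\lambda\varepsilon^2$. This completes the proof of Theorem 1. ∎

The laws in parts 3 and 4 have uniform marginals, so $H=1$ for all of them. The corresponding terms of $R$ are due entirely to dependence.

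### G. Asymptotic distribution

The next result needs an exact dependency graph, so it does not contain the limit theorem stated in [1]. It does allow $\delta_p$ to stay away from zero. Put $v=\nu_jJ/\binom p2$.

**Theorem 2.** *For each $p$, suppose (A1) holds and (A2) holds with $Q=P$. Suppose that, as $p\to\infty$,*

$$pk=o(M),\qquad k^8M=o(p^2),\qquad b^2=o(M/p^2).$$

*If $k=1$, the last condition may be weakened to $b^4=o(M/p^2)$. Then*

$$\frac{\hat J_j-J}{(\operatorname{Var}\hat J_j)^{1/2}}\Rightarrow N(0,1),\qquad\operatorname{Var}\hat J_j\le2k^2v\,(1+o(1)),$$

*and $\hat J_j/J\to1$ in probability. If $k=1$ or $k^2\alpha\to0$, then $\operatorname{Var}\hat J_j\sim v$.*

*Proof.* The hypotheses imply $\lambda/M\to0$ and $k^3=o(p)$. In particular, the remainder in (7) is $o(p^2M)$. By (2), (3) and (6),

$$\sum_{e\notin G}\operatorname{Var}Y_e=\binom p2\nu_j\,(H+o(1)),\qquad\sum_eEY_e^2=\binom p2\nu_j\,(J+o(1)).$$

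Also $J\ge H-C\varepsilon\ge1-o(1)$, since $g_G\ge0$. Now (7) and (8) give

$$cM/p^2\le\operatorname{Var}\hat J_j\le2k^2v\,(1+o(1)).$$

If $k=1$ or $k^2\alpha\to0$, then $\operatorname{Var}T_G=o(p^2M)$ and $J-H\to0$, so $\operatorname{Var}\hat J_j\sim v$. In all cases the variance tends to zero and, by Lemma 1, the bias is $o(\sqrt M/p)$. This gives consistency.

For normality we use [14, Theorem 6.33], which states the following. Let the variables $Y_e$ have a dependency graph, and suppose $\sum_eE|Y_e|\le a_1$. Suppose that, for all $e',e''$, the sum of $E(|Y_e|\mid Y_{e'},Y_{e''})$ over the closed neighborhood of $\{e',e''\}$ is at most $a_2$. Then the standardized sum is asymptotically normal if $a_1a_2^2/(\operatorname{Var}\sum_eY_e)^{3/2}\to0$.

The linking relation is such a graph, and we may take $a_1=Cp^2$. A pair linked to $e'$ or $e''$ has the form $\{i,l\}$, with at most $4k$ choices of $i$. For all but $5k$ choices of $l$, the score $U_l$ is independent of the scores indexed by $e'\cup e''\cup\{i\}$, and the conditional mean is $O(1)$. For the remaining choices it is $O(M)$. Thus $a_2\le C(pk+k^2M)\le Ck^2M$, and the ratio is $O(k^4\sqrt M/p)=o(1)$. ∎

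Let $\hat v=\nu_j\max(\hat J_j,0)/\binom p2$, and let $z$ be a two-sided normal quantile. Under Theorem 2, the interval $\hat J_j\pm zk\sqrt{2\hat v}$ has at least the nominal coverage asymptotically. If $k=1$ or $k^2\alpha\to0$, the interval $\hat J_j\pm z\sqrt{\hat v}$ is asymptotically exact.

For bounded $k$ and $\delta=0$, the conditions on $M$ hold whenever $R\ll M/p^2\ll1$. The length of the interval can then exceed the minimax error $\sqrt R$ by an arbitrarily slowly growing factor.

## V. EXAMPLES

### A. Weakly dependent variates

Write $f_i,f_{il},\dots$ for the densities of individual groups of scores. The coefficient in (1) is

$$\delta_p=\operatorname{avg}\|f_{ii'll'}-f_{ii'}f_{ll'}\|_\infty,$$

averaged over distinct indices. Suppose that $\delta_p\to0$, that $f_i\le B$ for all $i$, and that $\bar f$ has a fixed Lipschitz bound.

Integrating out $u_{i'}$ and $u_{l'}$ gives $\operatorname{avg}\|f_{il}-f_if_l\|_\infty\le\delta_p$. Hence $\bar f\le B^2+\delta_p$ and $|J-H|\le\delta_p+B^2/p$. Expanding $f_{ii'}f_{ll'}$ around the product of the marginals also gives

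$$\operatorname{avg}\|f_{ii'll'}-f_if_{i'}f_lf_{l'}\|_\infty\le(1+2B^2)\delta_p+6\delta_p^2.$$

Thus (A2) holds with $Q$ the product of the marginals, $k=1$ and $\delta=O(\delta_p)$. Theorem 1 with $s=1$ yields

$$E(\hat J_j-J)^2=O\big(p^{-8/(n+2)}+p^{-1}+\delta_p\big).$$

This is of smaller order than (1) for every $n\ge5$ when $\delta_p=o(p^{-4/n})$. For $n=10$, the sample size simulated in [1], the first term improves from $p^{-2/5}$ to $p^{-2/3}$.

### B. Strongly correlated Gaussian variates

**Corollary 1.** *Let the rows of the data matrix be i.i.d. Gaussian, with a correlation matrix $(\gamma_{il})$ having at most $k\ge2$ nonzero entries per row. Suppose $J\le L$ and $1-\gamma_{il}^2\ge h^2>0$ for $i\ne l$. For every integer $s\ge1$, there is a level $j$, depending only on $n,s,L,p,k,h$, such that*

$$E(\hat J_j-J)^2\le C\left\{\frac kp+\Big(\frac{k^2}{p^2h^D}\Big)^{2s/(2s+D)}\right\}.$$

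*Proof.* The scores have uniform marginals, and the nonzero correlations form a dependency graph. Integrating out the two radii shows that a symmetrized pair with correlation $\gamma$ has density $\Phi_\gamma(u\cdot v)$, where

$$\Phi_\gamma(t)=(1-\gamma^2)^{(D+1)/2}\sum_{m\ge0}c_m(\gamma t)^{2m},\qquad c_m=\frac{((D+1)/2)_m^2}{(1/2)_m\,m!}\asymp(1+m)^{D-1/2}.$$

Here $(a)_m$ is the rising factorial. Thus $\Phi_\gamma\le\Phi_\gamma(1)\asymp(1-\gamma^2)^{-D/2}$, and averaging over pairs gives $\bar f\le J\le L$.

Along a great circle, $u\cdot v=a\cos(\theta-\theta_0)$ with $|a|\le1$. The function $\cos^{2m}\theta$ is the characteristic function of a sum of $2m$ random signs, so its $s$th derivative is $O(m^{s/2})$. Summing the series gives

$$[\Phi_\gamma(u\cdot{}\,)]_s\le C(1-\gamma^2)^{-s/2}\Phi_\gamma(1).$$

Hence (A1) holds with $\Lambda=Ch^{-s}$. Apply Theorem 1(b) with $\delta=0$ and $\lambda\asymp h^{-D}$. ∎

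For example, take $p/2$ independent pairs with $1-\gamma^2=p^{-2/D}$. Then $J-1\asymp1$ for large $p$. Since $\delta_p\ge J-1$, the bound (1) does not give consistency. Corollary 1 gives MSE $O(p^{-1+\eta})$ for any fixed $\eta>0$, by taking $s$ large.

## VI. CONCLUSION

Under (A1) and (A2), $J$ can be estimated uniformly consistently exactly when $\delta\to0$ and $\Lambda^{D/s}k^2=o(p^2)$. This range includes models in which dependence changes the mean number of discovered pairs by a constant factor. A polynomial kernel applied to the sample correlations attains the minimax rate without knowledge of the graph, for general graphs with $k\le p^{D/(2s+2D)}$ and for blocks of every size when $s\ne D$.

For larger $k$, the exact rate remains open for general graphs, and also for blocks when $s=D$. Our lower bounds concern general laws of the scores, as in the model of [1]. We do not claim that Corollary 1 is optimal within the Gaussian family.
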